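# A Poisson Law for Halfspace Depth Contours and the Limits of Studentized Scale Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** To studentize a sample scale curve, Wang and Serfling average a density estimate over the observations lying on a sample depth contour. We determine how far this can be taken for the halfspace depth. The dimension $d\ge2$ is fixed, the density is positive on a convex domain and satisfies mild smoothness conditions, and the depth levels stay away from their extremes. No symmetry is assumed. We show that the volumes between consecutive sample contours are asymptotically deterministic, and that the observations on successive contours converge to independent Poisson processes. This gives the limiting frequencies of ties among depth values, the size of the largest tie, and the limit law and exact uniform error of the studentizer. The studentizer is consistent if and only if the density is constant on the population contour. In particular, its proposed extension to $L_1$-symmetric models fails, even when the density is known.

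## 1. Introduction and Preliminaries

A depth function arranges a multivariate sample on nested contours. The *scale curve* of Liu, Parelius and Singh [9] records the volume inside a contour against the fraction of the data enclosed. To attach confidence bands to such curves, Wang and Serfling [14] express the derivative of the scale curve as the reciprocal of an average of the density over a contour. They estimate this average from the observations that lie on the sample contour. Their weak convergence theorem concerns elliptical distributions, but the estimator is built without reference to symmetry, and their Section 4 carries it over to densities generated by other norms.

How many observations lie on a sample contour, and where are they? We answer this for the halfspace depth, for $d\ge2$ and nonextreme levels, under Conditions B below. The contour enclosing a fraction $p$ of the data carries, in the limit, one point plus an independent Poisson process of finite intensity. The studentizer therefore never averages out, and it is consistent exactly when the density does not vary along the contour. The main step is to show that the spacings between contours, which are random in dimension one, are asymptotically deterministic in every higher dimension.

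Section 2 recalls the univariate case, Section 3 contains the new results, and Section 4 gives examples and a consistent replacement for the studentizer. We first fix notation and describe earlier work.

**Population contours.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and put $G(u,t)=F\{x:\langle x,u\rangle\ge t\}$ for $u\in\mathbb S$. The halfspace depth and its central regions are
$$D(x)=\inf_{u\in\mathbb S}G(u,\langle x,u\rangle),\qquad K_\alpha=\{D\ge\alpha\}.$$

**Conditions B.** There is an open convex set $\Omega$ with $F(\Omega)=1$ such that

(i) $F$ has a density $f$ that is positive and locally Lipschitz on $\Omega$, and

(ii) on $\{0<G<1\}$, the function $G$ is differentiable with locally Lipschitz derivative.

Finite normal mixtures, multivariate $t$ laws with at least one degree of freedom, products of Laplace laws and uniform laws on convex bodies all qualify (see Section 4). The depth contours need not be smooth.

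Put $\alpha^*=\max D$ and $p(\alpha)=F(K_\alpha)$, and let $\alpha(p)$ be the inverse function. The scale curve is $V(p)=\operatorname{vol}(K_{\alpha(p)})$, with derivative $v(p)$.

**Sample versions.** Let $D_n$ be the halfspace depth of the empirical distribution $F_n$ of independent observations $X_1,\dots,X_n$ from $F$. For $k\ge1$ put
$$C_k=\{x:nD_n(x)\ge k\},\qquad L_k=\{X_i:nD_n(X_i)=k\},\qquad S_k=\#L_1+\dots+\#L_k .$$
We call $L_k$ the $k$th *layer*. It consists of the observations on $\partial C_k$ (Lemma 3.3). The sample scale curve is a staircase, equal to $\operatorname{vol}(C_k)$ on an interval of length $\#L_k/n$.

Let $\kappa(p)$ be the index of the layer containing the $\lfloor pn\rfloor$th deepest observation. The estimator of [14, Section 3.2] is
$$v_n(p)=\Big(\frac1{\#L_{\kappa(p)}}\sum_{X_i\in L_{\kappa(p)}}f_n(X_i)\Big)^{-1}.\tag{1.1}$$
We always assume that $f_n\to f$ in probability, uniformly on compact subsets of $\Omega$. The choice $f_n=f$ is allowed.

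**Earlier work.** Massé [10] treats the sample halfspace depth process, Brunel [4] and Ilienko, Molchanov and Turin [6] the sample central regions, and Wang [13] the convergence of depth-based spread processes. These results work at resolution $n^{-1/2}$ or coarser, whereas a single layer has width of order $1/n$. Li and Liu [8] use depth-based spacings to construct tolerance regions.

For the layers themselves, Bertschinger, Passweg and Schnider [2] characterize the possible sequences $(\#L_k)$. Guo, Li and Pei [5] prove $ES_k=O(k\log n)$ for uniform samples from a fixed convex polygon. We know of no earlier limit law for an individual layer or spacing with $k$ proportional to $n$.

## 2. Layers and spacings in the univariate case

For $d=1$ and $k\le n/2$, we have $C_k=[X_{(k)},X_{(n+1-k)}]$. The following classical fact serves for comparison.

**Proposition 2.1.** *Let $k/n\to\alpha\in(0,1/2)$, and let $F$ have a density $f$ that is positive and continuous near $x_-=F^{-1}(\alpha)$ and $x_+=F^{-1}(1-\alpha)$. Then, for large $n$, $\#L_k=2$ almost surely, and*
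$$n\operatorname{vol}(C_k\setminus C_{k+1})\xrightarrow{d}\frac{E_1}{f(x_-)}+\frac{E_2}{f(x_+)},$$
*where $E_1,E_2$ are independent standard exponential variables.*

*Proof.* The layer consists of the two endpoints of $C_k$. Represent uniform spacings as independent exponential variables divided by their sum, and apply the mean value theorem to $F^{-1}$. □

Thus the layer sizes are fixed and the spacings are random. For $d\ge2$ these roles are exchanged.

## 3. The multivariate case

Section 3.1 treats the population contours, Section 3.2 the spacings, Section 3.3 the layers and Section 3.4 the studentizer.

Throughout, $d\ge2$, Conditions B hold, and the origin is placed at a deepest point. The letter $I$ denotes a nondegenerate compact interval in $(0,\alpha^*)$. Positive constants $c,C$ may depend on $F$, $I$ and other fixed data. We take $n$ large and put
$$\ell=\log n,\qquad \eta=n^{-1/5}.$$
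An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-s})$ for every $s$, uniformly in the indices involved. For $A\subset\mathbb S$, we write $1_A(x)$ for the indicator that $x/|x|\in A$.

### 3.1. Geometry of the population contours

Define $q_\alpha(u)$ by $G(u,q_\alpha(u))=\alpha$, and put $g_\alpha(u)=-\partial_tG(u,q_\alpha(u))$, which is positive by B(i). By the implicit function theorem, $q$ has a locally Lipschitz derivative in $(\alpha,u)$, and $\partial_\alpha q_\alpha=-1/g_\alpha$. We have
$$K_\alpha=\{x:\langle x,u\rangle\le q_\alpha(u)\text{ for all }u\in\mathbb S\}.$$
For $0<\alpha<\alpha^*$ this is a compact convex subset of $\Omega$ with the origin in its interior. Its radial function is
$$\rho_\alpha(\theta)=\min_{u:\langle u,\theta\rangle>0}\frac{q_\alpha(u)}{\langle u,\theta\rangle}.\tag{3.1}$$
A minimizer $\nu$ is an outer normal at $\rho_\alpha(\theta)\theta$, so it is unique for almost every $\theta$. For $\alpha\in I$, the quantities $q_\alpha$, $g_\alpha$, $\rho_\alpha$ and $\langle\nu,\theta\rangle$ all lie in $[c,C]$.

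With $\sigma$ denoting surface measure, define on $\partial K_\alpha$
$$m_\alpha(dx)=\frac{\sigma(dx)}{g_\alpha(\nu(x))},\qquad \mu_\alpha(dx)=f(x)\,m_\alpha(dx).$$
Let $w(\alpha)$ and $\lambda(\alpha)$ be their respective total masses. In polar coordinates,
$$m_\alpha(dx)=\rho_\alpha(\theta)^{d-1}\gamma_\alpha(\theta)\,d\theta,\qquad \gamma_\alpha(\theta)=\frac1{g_\alpha(\nu)\langle\nu,\theta\rangle}.$$

Part (a) of the next lemma is a version of [14, Lemma 3.4]. Part (c) rests on the rolling lemma of Schütt and Werner [12], whose short proof we include.

**Lemma 3.1.** (a) *The functions $w$, $\lambda$ and $\alpha\mapsto\int1_A\,d\mu_\alpha$, for Borel $A\subset\mathbb S$, are continuous on $(0,\alpha^*)$. The variable $D(X_1)$ has density $\lambda$, and $v(p)=w(\alpha(p))/\lambda(\alpha(p))$.*

(b) *For $\alpha\in I$, $u\in\mathbb S$ and $y,z\in K_\alpha$,*
$$c|y-z|^2\le 2q_\alpha(u)-\langle y+z,u\rangle.\tag{3.2}$$

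(c) *For $\alpha\in I$ and $0<t<c$, there is a closed set $\Theta\subset\mathbb S$, with complement of measure at most $Ct$, such that for $\theta\in\Theta$ and $x=\rho_\alpha(\theta)\theta$,*
$$q_\alpha(u)-\langle x,u\rangle\ge \tfrac t2|u-\nu|^2\quad\text{for all }u\in\mathbb S.\tag{3.3}$$

*Proof.* (a) Suppose that the minimizer in (3.1) is unique at $(\alpha,\theta)$. Minimizers at nearby levels converge to it. Hence $\gamma_\alpha(\theta)$ is continuous at this $\alpha$, and $\partial_\alpha\rho_\alpha(\theta)=-\gamma_\alpha(\theta)$. Dominated convergence gives the continuity assertions, together with $\frac{d}{d\alpha}\operatorname{vol}(K_\alpha)=-w(\alpha)$ and $p'(\alpha)=-\lambda(\alpha)$. Also $p(0+)=1$, since $D>0$ on $\Omega$. Finally $p(\alpha^*)=0$, since an interior point of $K_{\alpha^*}$ would have depth greater than $\alpha^*$.

(b) Extend $q=q_\alpha$ homogeneously of degree one. For some constant $L\ge\operatorname{diam}K_\alpha$ and all $|e|\le1/2$,
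$$\langle y,u+e\rangle+\langle z,u-e\rangle\le q(u+e)+q(u-e)\le2q(u)+L|e|^2 .$$
Take $e=(y-z)/(2L)$.

(c) Let $K^-$ be the set of centers of the closed balls of radius $t$ contained in $K_\alpha$. It is convex and contains $(1-Ct)K_\alpha$. Let $\Gamma$ be the set of points of $\partial K_\alpha$ touched by these balls. The metric projection onto $K^-$ is 1-Lipschitz and maps $\Gamma$ onto $\partial K^-$, so
$$\sigma(\Gamma)\ge\sigma(\partial K^-)\ge(1-Ct)^{d-1}\sigma(\partial K_\alpha).$$
Let $\Theta$ be the set of directions of $\Gamma$. For $x\in\Gamma$ the touching ball has center $x-t\nu$. Thus $q_\alpha(u)\ge\langle x-t\nu,u\rangle+t$, which is (3.3). □

### 3.2. Uniform convergence of the spacings

Call a finite configuration of points *regular* if
$$|\#W-nF(W)|\le3\ell\big(\sqrt{nF(W)}+\ell\big)\tag{3.4}$$
for every slab $W=\{x:\langle x,u\rangle\in J\}$. Here $J$ is any interval, bounded or not, and $\#W$ counts the points in $W$.

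We use the Vapnik–Chervonenkis relative deviation inequalities [3, Section 5.1]. For a class of sets with shatter coefficient $\mathsf s$, each of $\sup(F-F_n)/\sqrt F$ and $\sup(F_n-F)/\sqrt{F_n}$ exceeds $t$ with probability at most $4\mathsf s(2n)e^{-nt^2/4}$. Slabs have polynomial shatter coefficient. Hence a sample of any size within $\ell\sqrt n$ of $n$ is regular w.o.p., and so is a Poisson process of intensity $nF$.

For any configuration, let $Q_k(u)$ be the $k$th largest of the projections of its points on $u$. The region
$$C_k=\{x:\langle x,u\rangle\le Q_k(u)\text{ for all }u\}$$
agrees with our earlier definition in the case of the sample. When $Q_k>0$, its radial function is
$$r_k(\theta)=\min_{u:\langle u,\theta\rangle>0}Q_k(u)/\langle u,\theta\rangle .\tag{3.5}$$
From now on $\Theta$ is the set of Lemma 3.1(c) with $t=n^{-1/20}$.

**Lemma 3.2.** *Let the configuration be regular, let $\alpha\in I$, and let $i<j$ be integers within $\sqrt n$ of $n\alpha$. For all $u,\theta$,*
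$$|Q_j(u)-q_\alpha(u)|+|r_j(\theta)-\rho_\alpha(\theta)|\le \frac{C\ell}{\sqrt n},\qquad 0\le r_j(\theta)-r_{j+1}(\theta)\le \frac{C\ell^2}n.\tag{3.6}$$
*If $\theta\in\Theta$, every minimizer defining $r_j(\theta)$ is within $\eta$ of $\nu$, and*
$$n\big(r_i(\theta)-r_j(\theta)\big)=(j-i)\gamma_\alpha(\theta)+O\big(\ell\sqrt{j-i}+\ell^2+\eta(j-i)\big).\tag{3.7}$$

*Proof.* Apply (3.4) to the open and the closed halfspace beyond $Q_j(u)$. This gives $nG(u,Q_j(u))=j+O(\ell\sqrt n)$, and hence the bound on $Q_j-q_\alpha$. Applying it to the open and the closed slab between $Q_j(u)$ and $Q_i(u)$ then gives
$$n\,g_\alpha(u)\big(Q_i(u)-Q_j(u)\big)=j-i+O\big(\ell\sqrt{j-i}+\ell^2\big).\tag{3.8}$$
Since $c\le Q_j\le C$, minimizers in (3.5) satisfy $\langle u,\theta\rangle\ge c$. The difference of the minima of two functions lies between the values of their difference at the two minimizers. This proves (3.6).

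If $u$ is a minimizer for $r_j(\theta)$, then (3.6) shows that the left side of (3.3) is at most $C\ell/\sqrt n$. For $\theta\in\Theta$ we obtain $|u-\nu|^2\le C\ell n^{-9/20}\le\eta^2$. The same holds for $r_i(\theta)$. Evaluating (3.8) at the two minimizers proves (3.7). □

Formula (3.7) identifies only sums of many spacings. The next theorem passes to single ones.

**Theorem 3.1 (Deterministic spacings).** *Let $\varphi$ be locally Lipschitz on $\Omega$ and let $A\subset\mathbb S$ be a Borel set. With overwhelming probability,*
$$\Big|\,n\int_{C_k\setminus C_{k+1}}\varphi1_A\,dx-\int\varphi1_A\,dm_\alpha\Big|\le n^{-1/50}$$
*for all $\alpha\in I\cap n^{-1}\mathbb Z$ and all $k$ with $|k-n\alpha|\le\sqrt n/2$. In particular, w.o.p. and for all $k\in nI$,*
$$|n\operatorname{vol}(C_k\setminus C_{k+1})-w(k/n)|\le n^{-1/50},\qquad|nF(C_k\setminus C_{k+1})-\lambda(k/n)|\le n^{-1/50}.$$

The idea is that the points in a small ball just outside the contour shift the index $k$ in one direction and have no effect in distant directions. Averaging over their number turns one spacing into a telescoping sum, and this can be done independently in many directions. Smoothing by an independent count is a familiar device in local limit theorems; compare Penrose and Peres [11].

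*Proof.* By a union bound we may fix $\alpha$ and $k$. We may also replace the sample by a Poisson process of intensity $nF$, which has exactly $n$ points with probability at least $c/\sqrt n$. Let $\mathcal R$ be the event of regularity, and put
$$\xi(\theta)=n\big(r_k(\theta)-r_{k+1}(\theta)\big)-\gamma_\alpha(\theta),\qquad \chi(\theta)=\varphi(\rho_\alpha(\theta)\theta)\,\rho_\alpha(\theta)^{d-1}1_A(\theta).$$
On $\mathcal R$ we have $|\xi|\le C\ell^2$. By (3.6) and polar coordinates, the difference to be bounded equals
$$\int_\Theta\chi\,\xi\,d\theta+O(\ell^2n^{-1/20}).\tag{3.9}$$
We estimate the moment of order $2m$ of this integral, for fixed $m$.

*Step 1: the balls.* Let $\theta_1,\dots,\theta_{2m}\in\Theta$, with boundary points $x_i=\rho_\alpha(\theta_i)\theta_i$ and normals $\nu_i$. Put $\varepsilon=n^{-1/(10d)}$, and call $i$ *isolated* if $|\theta_i-\theta_j|>\varepsilon$ for all $j\ne i$. By (3.2) with $u=\nu_j$, $y=x_i$ and $z=x_j$, there is a constant $\beta>0$ such that
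$$q_\alpha(\nu_j)-\langle x_i,\nu_j\rangle\ge4\beta\varepsilon^2\qquad(i\text{ isolated},\ j\ne i).$$
For isolated $i$, let $B_i$ be the ball with center $x_i+2\beta\varepsilon^2\nu_i$ and radius $\beta\varepsilon^2$. For the other $i$, let $B_i=\emptyset$. Every $y\in B_i$ satisfies
$$\langle y,\nu_i\rangle\ge q_\alpha(\nu_i)+\beta\varepsilon^2,\qquad \langle y,\nu_j\rangle\le q_\alpha(\nu_j)-\beta\varepsilon^2\quad(j\ne i).\tag{3.10}$$
In particular the balls are disjoint. The counts $N_i=\#B_i$ are therefore independent of one another and of the configuration outside the balls. For isolated $i$ we have $EN_i\asymp n\varepsilon^{2d}=n^{4/5}$. Let $J_i$ be the set of integers within $\ell\sqrt{EN_i}$ of $EN_i$. Then $N_i\in J_i$ w.o.p., and $J_i=\{0\}$ if $i$ is not isolated.

*Step 2: the shift of index.* Let $Q'_h$ be computed from the points outside the balls, and put
$$r'_{i,h}=\min_{|u-\nu_i|\le\eta}\frac{Q'_h(u)}{\langle u,\theta_i\rangle},\qquad \psi_i(s)=n\big(r'_{i,k-s}-r'_{i,k+1-s}\big)-\gamma_\alpha(\theta_i).$$
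Suppose that $\mathcal R$ holds, $|h-n\alpha|\le\sqrt n$ and $|u-\nu_i|\le\eta$. We have $\varepsilon^2\ge n^{-1/10}\gg\eta$. By (3.6) and (3.10), the points of $B_i$ project on $u$ strictly above $Q_h(u)$, and those of the other balls project strictly below it. Hence $Q_h(u)=Q'_{h-N_i}(u)$. By the localization of minimizers in Lemma 3.2,
$$r_h(\theta_i)=r'_{i,h-N_i},\qquad\text{and in particular}\qquad \xi(\theta_i)=\psi_i(N_i).\tag{3.11}$$

Suppose also that $N_i\in J_i$ for all $i$. Since $\#J_i\le C\ell n^{2/5}$, we may use (3.11) with $h=k+N_i-s$ and $h=k+1+N_i-s$ for each $s\in J_i$. Then (3.6), (3.7) and telescoping give, for all $i$,
$$\max_{s\in J_i}|\psi_i(s)|\le C\ell^2,\qquad \Big|\sum_{s\in J}\psi_i(s)\Big|\le C\ell^2n^{1/5}\ \text{ for all intervals }J\subset J_i.\tag{3.12}$$
Let $\mathcal R'$ be the event that the quantities in (3.12) are defined and satisfy these bounds. It holds w.o.p., and it depends only on the points outside the balls.

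*Step 3: averaging.* Condition on the points outside the balls, with $\mathcal R'$ holding. For isolated $i$, the Poisson probabilities $P(N_i=s)$ are unimodal in $s$ and at most $Cn^{-2/5}$. Summation by parts and (3.12) give
$$\Big|\sum_{s\in J_i}P(N_i=s)\psi_i(s)\Big|\le C\ell^2n^{-1/5}.$$
The variables $1_{\mathcal R}\prod_i\xi(\theta_i)$ and $1_{\mathcal R'}\prod_i\psi_i(N_i)1\{N_i\in J_i\}$ agree w.o.p., and both are bounded by $(C\ell^2)^{2m}$. If exactly $e$ indices are isolated, independence of the $N_i$ therefore yields
$$\Big|E\,1_{\mathcal R}\prod_{i=1}^{2m}\xi(\theta_i)\Big|\le C_m\ell^{4m}n^{-e/5}.$$

*Step 4: integration.* Join $i$ and $j$ when $|\theta_i-\theta_j|\le\varepsilon$. If there are $e$ isolated indices, a spanning forest of this graph has at least $(2m-e)/2$ edges. Such tuples thus form a set of measure at most
$$C_m\varepsilon^{(d-1)(2m-e)/2}\le C_mn^{-(2m-e)/40},$$
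where we have used $d\ge2$. Summing over $e$, we obtain
$$E\,1_{\mathcal R}\Big(\int_\Theta\chi\xi\,d\theta\Big)^{2m}\le C_m\big(\ell^2n^{-1/40}\big)^{2m}.$$
As $m$ is arbitrary, Markov's inequality shows that the integral is at most $n^{-1/45}$ in absolute value, w.o.p. Now use (3.9). □

### 3.3. The Poisson law for layers

We return to the sample of size $n$ and reveal it from the outside. Let $\mathcal F_k$ be generated by the indices and values of the observations outside $\operatorname{int}C_k$. Part (c) below is the analogue of the spatial Markov property of convex hulls used by Baldin and Reiß [1] and generalized by Last and Molchanov [7].

**Lemma 3.3.** (a) *Deleting or inserting points in $\operatorname{int}C_k$ does not change $C_k$.*

(b) *Almost surely, $L_k$ is the set of observations on $\partial C_k$.*

(c) *The $\sigma$-fields $\mathcal F_k$ increase. Given $\mathcal F_k$, the remaining observations are independent with law $F(\,\cdot\mid\operatorname{int}C_k)$.*

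*Proof.* (a) A closed halfspace meeting $C_k$ contains a parallel halfspace that meets $C_k$ but not its interior. It therefore contains at least $k$ observations outside $\operatorname{int}C_k$, which settles deletion. A point outside $C_k$ lies in a closed halfspace with fewer than $k$ observations. That halfspace misses $C_k$, which settles insertion.

(b) The deletion argument shows that an observation in $\operatorname{int}C_k$ has $nD_n\ge k+1$. If $X_i\in\partial C_k$, then $\langle X_i,u\rangle=Q_k(u)$ for some $u$, and at most $k-1$ observations lie strictly beyond this hyperplane. By general position, the hyperplane can be tilted about $X_i$ so as to exclude the other observations on it. Thus $nD_n(X_i)=k$.

(c) By (a), the observations outside $\operatorname{int}C_k$ determine $C_1,\dots,C_k$, so the $\sigma$-fields increase. For an index set $J$, let $C_k^J$ be computed from $(X_i)_{i\in J}$. By (a), the observations outside $\operatorname{int}C_k$ are indexed by $J$ exactly when $X_i\notin\operatorname{int}C_k^J$ for $i\in J$ and $X_i\in\operatorname{int}C_k^J$ for $i\notin J$. In that case $C_k=C_k^J$. Apply Fubini's theorem. □

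Regularity implies $\sup|D_n-D|\le C\ell/\sqrt n$. Combining this with the Dvoretzky–Kiefer–Wolfowitz inequality for the variables $D(X_i)$, we have w.o.p., uniformly in $k\in nI$,
$$1-S_k/n=p(k/n)+O(\ell/\sqrt n),\qquad F(C_k)=p(k/n)+O(\ell/\sqrt n).\tag{3.13}$$

**Theorem 3.2 (Poisson layers).** *Let $A_1,\dots,A_s$ be a Borel partition of $\mathbb S$, let $M=\lfloor\ell^4\rfloor$, and let $\tau$ be a stopping time of $(\mathcal F_k)$ with values in $nI$. Consider the conditional law, given $\mathcal F_\tau$, of the counts*
$$\sum_{x\in L_{\tau+j}}1_{A_i}(x),\qquad1\le j\le M,\quad1\le i\le s.$$
*Its expected total variation distance from the law of independent Poisson variables with means $\int1_{A_i}\,d\mu_{\tau/n}$ is $O(1/\ell)$, uniformly in $\tau$.*

*In particular, if $k/n\to\alpha\in(0,\alpha^*)$ and $j$ is fixed, then $L_k,\dots,L_{k+j}$ converge in distribution to independent Poisson processes on $\partial K_\alpha$ with intensity $\mu_\alpha$.*

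*Proof.* Put $\alpha=\tau/n$ and $\delta=\ell^{12}/n$. We work on the $\mathcal F_\tau$-measurable event, of overwhelming probability, that (3.13) and the bound on $r_\tau-\rho_\alpha$ in (3.6) hold at the index $\tau$. Consider the shell
$$T=\{r\theta:\ \theta\in\mathbb S,\ r_\tau(\theta)-\delta<r<r_\tau(\theta)\}.$$
We have $F(T)\asymp\delta$, and the part of $T$ in any ball of radius $\eta$ has mass at most $C\delta\eta^{d-1}$.

Let $Z_1,\dots,Z_{n_T}$ be the observations in $T$. Lemma 3.3(c), (3.13) and Bernstein's inequality give
$$n_T=nF(T)\big(1+O(\ell^{-5})\big)\asymp\ell^{12}\quad\text{w.o.p.}\tag{3.14}$$
Let $\mathcal H$ be generated by $\mathcal F_\tau$ and the indices and values of the observations outside $T$. Given $\mathcal H$, the $Z_h$ are independent with law $F(\,\cdot\mid T)$. For a regular sample, (3.6) gives $r_\tau-r_{\tau+M}<\delta$. Hence $T$ contains the layers $L_{\tau+1},\dots,L_{\tau+M}$, and it contains $C_\tau\setminus C_{\tau+M}$ apart from $\partial C_\tau$.

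*Step 1: removing the shell.* Let $D'(x)$ be the least number of observations outside $T$ in a closed halfspace containing $x$. Suppose that the sample is regular and that (3.14) holds. For $x\in T$, let $H=\{y:\langle y,u\rangle\ge\langle x,u\rangle\}$ attain $D'(x)$. Since $D(x)\le\alpha+C\ell/\sqrt n$, the halfspace $H$ contains at most $nD_n(x)+n_T\le\tau+C\ell\sqrt n$ observations. By (3.4),
$$\langle x,u\rangle\ge q_\alpha(u)-C\ell/\sqrt n .$$
Every point of $T$ is within $C\ell/\sqrt n$ of $K_\alpha$. Thus (3.2) shows that $H\cap T$ has diameter at most $C\ell^{1/2}n^{-1/4}<\eta$. It follows that, for $x\in T$,
$$nD_n(x)=\begin{cases}D'(x)&\text{if no }Z_h\text{ is within }\eta\text{ of }x,\\ D'(x)+1&\text{if }x=Z_h\text{ and no other }Z_{h'}\text{ is within }\eta\text{ of }x.\end{cases}\tag{3.15}$$
Here $H$ gives the upper bounds, and the lower bounds are immediate.

*Step 2: the cells.* Define the disjoint, $\mathcal H$-measurable sets
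$$R_{ji}=\{x\in T:\ D'(x)=\tau+j-1,\ x/|x|\in A_i\}.$$
By (3.15), $R_{ji}$ differs from the part of $C_{\tau+j-1}\setminus C_{\tau+j}$ with direction in $A_i$ by a set of mass at most $Cn_T\delta\eta^{d-1}\le C\ell^{24}n^{-6/5}$. Theorem 3.1 with $\varphi=f$ gives, w.o.p. and for all $j,i$,
$$nF(R_{ji})=\int1_{A_i}\,d\mu_\alpha+O(n^{-1/50}).\tag{3.16}$$
The probability that two of the $Z_h$ are within $\eta$ of each other is $O(\ell^{24}\eta^{d-1})$. Outside an event of this order of probability, (3.15) shows that the counts in the theorem are the numbers of $Z_h$ in the cells $R_{ji}$.

*Step 3: Poisson approximation.* The events (3.14) and (3.16) are $\mathcal H$-measurable. On them, and given $\mathcal H$, the cell counts are multinomial with $n_T$ trials. Their means are $\int1_{A_i}d\mu_\alpha+O(\ell^{-5})$, and the total cell probability is $\pi=O(\ell^{-8})$. By Le Cam's inequality their sum is within $n_T\pi^2=O(\ell^{-4})$ of a Poisson variable in total variation. Given the sum, multinomial counts and independent Poisson counts with the same means have the same law. Finally, correcting the $Ms$ means costs $O(M\ell^{-5})=O(1/\ell)$. Averaging given $\mathcal F_\tau$ proves the first assertion.

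For the second, take $\tau=k-1$. The partition is arbitrary, so Lemma 3.1(a) gives convergence of the point processes of directions. The radii converge uniformly to $\rho_\alpha$ by (3.6). □

**Corollary 3.1 (Ties).** *In probability, for each $j\ge1$,*
$$\frac1n\#\{k:\#L_k=j\}\to\int_0^{\alpha^*}e^{-\lambda(\alpha)}\frac{\lambda(\alpha)^j}{j!}\,d\alpha,\qquad \frac1n\#\{k:L_k\ne\emptyset\}\to\int_0^{\alpha^*}\big(1-e^{-\lambda(\alpha)}\big)d\alpha,$$
*and*
$$\frac{\log\log n}{\log n}\,\max_{k\in nI}\#L_k\to1 .\tag{3.17}$$

*Proof.* Let $U_k$ be the indicator of a fixed condition on the counts of $L_k$ in a fixed partition. The martingale differences $U_k-E(U_k\mid\mathcal F_{k-1})$ have sum $O_P(\sqrt n)$ over $k\in nI$. By Theorem 3.2, the conditional expectations are uniformly close in $L^1$ to the corresponding Poisson probabilities. This gives the first two limits with $k$ restricted to $nI$ and the integrals restricted to $I$. Now let $I$ increase to $(0,\alpha^*)$, using $\max D_n\to\alpha^*$. The same argument gives, for later use,
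$$\frac1n\#\{k\in nI:\ L_k\text{ is one point, with direction in }A\}\xrightarrow{p}\int_Ie^{-\lambda(\alpha)}\int1_A\,d\mu_\alpha\,d\alpha.\tag{3.18}$$

For (3.17), use the preceding proof with $\tau=k$ and the trivial partition. Let $Y$ count the $Z_h$ in $R=R_{11}$. On the events (3.14) and (3.16), $Y$ is conditionally binomial, with $n_T\asymp\ell^{12}$ trials and mean of order one. For fixed $z>0$ and $j=\lceil z\ell/\log\ell\rceil$, Stirling's formula shows that $P(Y\ge j\mid\mathcal H)$ and $P(Y=j\mid\mathcal H)$ both equal $n^{-z+o(1)}$.

Lemma 3.3(a) gives $D'\ge k$ on $T$, while $nD_n(Z_h)\ge D'(Z_h)+1$. Hence $L_{k+1}\subset R$ w.o.p. Taking $z>1$, a union bound proves the upper estimate.

Now take $z<1$. Given $\mathcal H$ and which $j$ of the $Z_h$ lie in $R$, the $Z_h$ are independent with laws $F(\,\cdot\mid R)$ or $F(\,\cdot\mid T\setminus R)$. Two of them are within $\eta$ with probability at most $Cn_T^2\,n\delta\eta^{d-1}=o(1)$. Otherwise $\#L_{k+1}=j$ by (3.15), provided the sample is regular. By Markov's inequality, the exceptional events have conditional probability at most $n^{-2}$ given $\mathcal F_k$, w.o.p. Thus, w.o.p.,
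$$P(\#L_{k+1}=j\mid\mathcal F_k)\ge n^{-z+o(1)}\quad\text{for all }k\in nI.$$
By successive conditioning, the probability that no layer with index in $nI$ has size $j$ is at most $(1-n^{-z+o(1)})^{cn}+o(1)$, which tends to zero. □

### 3.4. Limit law and uniform error of the studentizer

The layer in (1.1) is selected by rank, which favors large layers.

**Theorem 3.3.** *Fix $p\in(0,1)$ and put $\alpha=\alpha(p)$. Let $N$ be Poisson with mean $\lambda(\alpha)$ and let $Y_0,Y_1,\dots$ have law $\mu_\alpha/\lambda(\alpha)$, all independent. Then $L_{\kappa(p)}$ converges in distribution to $\{Y_0,\dots,Y_N\}$, and*
$$v_n(p)\xrightarrow{d}\frac{N+1}{f(Y_0)+\dots+f(Y_N)} .\tag{3.19}$$
*If $f$ is constant on $\partial K_\alpha$, the limit equals $v(p)$. Otherwise it is nondegenerate.*

*Proof.* Put $h_n=n-\lfloor pn\rfloor+1$, so that $\kappa(p)=\min\{k:S_k\ge h_n\}$. Choose $I$ with $\alpha$ in its interior. Let $\tau$ be the first $k$ with $S_k\ge h_n-\ell^3$, truncated to the integers in $nI$. By (3.13), $\tau/n\to\alpha$ in probability. By (3.17), the $\mathcal F_\tau$-measurable gap $h=h_n-S_\tau$ lies in $[\ell^3/2,\ell^3]$ with probability tending to one.

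Fix a partition of $\mathbb S$. By Theorem 3.2 we may replace the count vectors of the next $M$ layers by the first $M$ terms of a sequence of independent copies of a Poisson vector $\zeta$, of total mean $\lambda_n=\lambda(\tau/n)$. Their cumulative total reaches $h$ within $M$ steps with probability tending to one. For a fixed vector $\mathbf j$ with total $j\ge1$, the term at which $h$ is reached equals $\mathbf j$ with conditional probability
$$P(\zeta=\mathbf j)\sum_{i=1}^jU(h-i),\qquad U(l)=\sum_{t=0}^\infty e^{-t\lambda_n}\frac{(t\lambda_n)^l}{l!}.$$
Here $\lambda_nU(l)$ is a Riemann sum, of bounded mesh, for a unimodal gamma density with maximum $O(l^{-1/2})$. Hence $U(l)=1/\lambda_n+O(l^{-1/2})$. The displayed probability is therefore $jP(\zeta=\mathbf j)/\lambda_n+o(1)$. Its limit is the probability that $\{Y_0,\dots,Y_N\}$ has count vector $\mathbf j$. Convergence of the point process follows as before, and (3.19) follows from the consistency of $f_n$.

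If $f$ is constant on $\partial K_\alpha$, its value there is $\lambda(\alpha)/w(\alpha)=1/v(p)$. Otherwise $1/f(Y_0)$ is nondegenerate, since $\mu_\alpha$ has full support in $\partial K_\alpha$. The limit equals $1/f(Y_0)$ on the independent event $\{N=0\}$, which has positive probability. □

Confidence bands require uniformity in $p$. Here the error is as large as the range of $f$ on the contours allows.

**Theorem 3.4 (Exact uniform error).** *For $0<a<b<1$,*
$$\sup_{a\le p\le b}|v_n(p)-v(p)|\xrightarrow{p}\Delta:=\max_{a\le p\le b}\ \max_{x\in\partial K_{\alpha(p)}}\Big|\frac1{f(x)}-v(p)\Big| .$$
*In particular, $v_n$ is uniformly consistent on $[a,b]$ if and only if $f$ is constant on each of these contours.*

*Proof.* By (3.13), $\kappa(p)/n\to\alpha(p)$ in probability, uniformly on $[a,b]$. By (3.6), the points of $L_{\kappa(p)}$ are then uniformly within $o_P(1)$ of $\partial K_{\alpha(p)}$. Since $v_n(p)$ lies between the extreme values of $1/f_n$ on that layer, the supremum is at most $\Delta+o_P(1)$.

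For the reverse inequality, let $p_0\in[a,b]$ and $x_0\in\partial K_{\alpha(p_0)}$. It suffices to show that, for each nondegenerate interval $J\subset[a,b]$ containing $p_0$,
$$\inf_{p\in J}|v_n(p)-1/f(x_0)|\xrightarrow{p}0.\tag{3.20}$$
Choose $I$ in the interior of $\alpha(J)$ and close to $\alpha(p_0)$, and let $A$ be a small cap about $x_0/|x_0|$. By (3.18), with probability tending to one some $L_k$ with $k\in nI$ is a single point $X$ with direction in $A$. Then $k=\kappa(p)$ for $p=(n-S_k+1)/n$, and $p\in J$ by (3.13). For this $p$ we have $v_n(p)=1/f_n(X)$. The choice of $I$ and $A$ puts $X$ as near to $x_0$ as we wish, which proves (3.20). □

**Corollary 3.2.** *Suppose $\Delta>0$. Let processes $W_n$ on $[a,b]$ converge weakly in the uniform norm to a continuous process $W$ with $P(W(p)\ne0)>0$ for each $p$. Then $W_n/v_n$ does not converge weakly to any continuous process.*

*Proof.* Choose $p_0$ and $x,x'\in\partial K_{\alpha(p_0)}$ with $f(x)\ne f(x')$. By (3.20), the oscillation of $W_n/v_n$ on any nondegenerate interval $J\subset[a,b]$ containing $p_0$ is at least
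$$|W_n(p_0)|\,|f(x)-f(x')|-C\sup_{p\in J}|W_n(p)-W_n(p_0)|-o_P(1).$$
Letting $n\to\infty$ and then shrinking $J$ shows that $W_n/v_n$ is not asymptotically equicontinuous. □

## 4. Complements

**Checking Conditions B.** It suffices that $f$ be positive and locally Lipschitz on $\mathbb R^d$, with
$$f(x)+(1+|x|)|\nabla f(x)|\le C(1+|x|)^{-d-1}\quad\text{almost everywhere.}$$
Indeed, the derivatives of $G$ are given by the integrals of $f(x)$ and $xf(x)$ over the hyperplane $\langle x,u\rangle=t$. For bounded $t$, a change of size $\varepsilon$ in $(u,t)$ is effected by a rigid motion displacing $x$ by at most $C\varepsilon(1+|x|)$. The integrands then change by at most $C\varepsilon(1+|x|)^{-d}$, which is integrable over a hyperplane.

For the uniform law on a convex body, dilate about an interior point lying in the hyperplane. The moved body lies between the dilates with ratios $1\pm C\varepsilon$, so the sections again differ by $O(\varepsilon)$, locally uniformly.

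**Other symmetry structures.** For elliptical $F$ satisfying Conditions B, the density is constant on the halfspace depth contours. Theorem 3.4 then confirms that $v_n$ is uniformly consistent on $[a,b]$, as needed in [14, Theorem 3.3].

In contrast, take the $L_1$-symmetric density
$$f(x)=2^{-d}\exp(-|x_1|-\dots-|x_d|),\qquad d\ge2.$$
Its level sets are boundaries of polytopes, whereas (3.2) shows that no depth contour contains a segment. Hence $f$ is constant on no depth contour, and $v_n(p)$ has a nondegenerate limit for every $p$. By Corollary 3.2, if a scale curve process normalized by a positive continuous function converges to a Brownian bridge, the same process normalized by $v_n$ does not. For the halfspace depth, Lemma 3.2 and Theorem 3.3 of [14] therefore cannot both extend to this model, contrary to Section 4 of that paper.

**Other averages, and a consistent estimator.** The lower bound in Theorem 3.4 uses only layers with one point. It therefore applies to every rule that returns $1/f_n(X)$ on the layer $\{X\}$, including harmonic means, medians and weighted averages.

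One can instead average over the region between two contours:
$$\hat v_n(p)=\operatorname{vol}(C_{\kappa(p)}\setminus C_{\kappa(p)+1})\Big/\int_{C_{\kappa(p)}\setminus C_{\kappa(p)+1}}f_n(x)\,dx .$$
Under Conditions B with $d\ge2$, Theorem 3.1, (3.13) and Lemma 3.1(a) give $\sup_{[a,b]}|\hat v_n-v|\to0$ in probability. A single spacing suffices, so no bandwidth in $p$ is needed.

**Ties in a bivariate normal sample.** On the contour of Mahalanobis radius $r$ we have $\alpha=\Phi(-r)$ and $\lambda(\alpha)=\sqrt{2\pi}\,r$. Put $c_0=e^{\pi}\Phi(-\sqrt{2\pi})$. By Corollary 3.1, the number of distinct depth values divided by $n$ tends to $\frac12-c_0\approx0.359$. The proportion of observations tied with no other tends to $1-2\pi c_0\approx0.114$. At $p=1/2$, the number of terms in (1.1) converges in law to one plus a Poisson variable with mean $2\sqrt{\pi\log2}\approx2.95$.

**Open issues.** The exponent $1/50$ in Theorem 3.1 is not optimized, and we have not determined the true size of the fluctuations of a spacing. The proofs do not cover levels tending to $0$ or $\alpha^*$, growing dimension, or other depth functions.
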